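# On a Fischer–Burmeister equation for which the Josephy–Halley method fails almost everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roubal and Valdman proved that the Josephy–Halley method for
$$0\in f(x)+F(x)$$
has local order $2+p$ under metric regularity when $f''$ is Hölder continuous of order $p$. They proposed an extension to nonsmooth $f$. We show that local convergence does not extend to strongly semismooth mappings. We construct a strongly monotone $C^\infty$ mixed complementarity problem in the plane whose Fischer–Burmeister reformulation is smooth except at its unique zero. Newton's method converges to this zero locally quadratically, whereas the undamped Halley method converges to it from almost no starting point. Other coefficients give linear convergence, with any prescribed rate, on an open set. The construction works for every concave, positively homogeneous complementarity function that is analytic with nonzero Hessian away from the origin. On the positive side, under uniform metric regularity, an order above two persists for semialgebraic Lipschitz mappings whose second derivative is bounded on their smooth part.

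**Keywords.** Halley method, generalized equation, semismoothness, Fischer–Burmeister function, local convergence.

## 1 Introduction

Halley's method uses second derivatives to raise the local order of Newton's method from two to three. Its convergence in Banach spaces has been analysed through recurrence relations, relaxed continuity conditions and majorant functions, e.g., in [3, 7, 15]. For an equation $f(x)=0$, it computes a Newton predictor $u_{k+1}$ and then a corrector $x_{k+1}$:
$$
\left\{\begin{aligned}
&f(x_k)+f'(x_k)(u_{k+1}-x_k)=0,\\
&f(x_k)+\bigl(f'(x_k)+\tfrac12f''(x_k)(u_{k+1}-x_k)\bigr)(x_{k+1}-x_k)=0.
\end{aligned}\right.\tag{1}
$$

Variational inequalities and complementarity problems lead to the *generalized equation*
$$0\in f(x)+F(x),\tag{2}$$
where $F$ is set-valued. Josephy [11] adapted Newton's method to (2) by linearizing only $f$. Roubal and Valdman [18] did the same for (1). Their *Josephy–Halley method* is
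$$
\left\{\begin{aligned}
&0\in f(x_k)+A_k(u_{k+1}-x_k)+F(u_{k+1}),\\
&0\in f(x_k)+\bigl(A_k+\tfrac12B_k(u_{k+1}-x_k)\bigr)(x_{k+1}-x_k)+F(x_{k+1}),
\end{aligned}\right.\tag{3}
$$
with $A_k=f'(x_k)$ and $B_k=f''(x_k)$. Suppose that $F$ has a closed graph, that the linearization at a solution is metrically regular, and that $f''$ is Hölder continuous of order $p$. Then (3) admits a sequence converging with order $2+p$ from every nearby point [18, Theorem 3.1]. The conclusion of [18] names nonsmooth $f$ as a direction for further work.

For Newton's method this extension is well understood. At a regular solution, semismoothness gives superlinear convergence and strong semismoothness gives quadratic convergence [13, 16]. The same holds for (2) [10], and semilocal results are available [4, 17]. A standard application [5, 9] replaces the conditions $a\ge0$, $b\ge0$, $ab=0$ by the vanishing of the *Fischer–Burmeister function*
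$$\phi(a,b)=a+b-\sqrt{a^2+b^2}.$$
This function is analytic away from one point. One might therefore expect (1) to do at least as well as Newton's method on the resulting equation. The two complementarity subproblems in (3) could then be replaced by two linear systems.

Our aim is to show that this expectation is false. We construct a strongly monotone $C^\infty$ mapping $g:\mathbb R^2\to\mathbb R^2$ for which the problem
$$g_1(t,y)=0,\qquad y\ge0,\quad g_2(t,y)\ge0,\quad y\,g_2(t,y)=0\tag{4}$$
has the unique solution $0$, and we apply (1) to
$$f(t,y):=\bigl(g_1(t,y),\ \phi(y,g_2(t,y))\bigr).\tag{5}$$
For almost every starting point in the plane, the iterates are uniquely defined and do not converge to the solution. Strict complementarity fails at this solution, as it must in any such example.

The closest precedent known to us is Kummer's example [13] of a Lipschitz function on which Newton's method cycles. That function is not semismooth. Our mapping is strongly semismooth and semialgebraic near its zero, and Newton's method converges quadratically there. The failure is caused entirely by the corrector.

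Section 2 collects notation and properties of complementarity functions. Section 3 extends the local theorem of [18] to nonsmooth mappings with bounded second-order terms. It also shows which term must be deleted from the second derivative of (5) to recover cubic convergence. Section 4 contains the main construction, whose coefficients are specially tuned. Section 5 gives an example with integer coefficients in which the order drops to $\sqrt6$.

## 2 Preliminaries

The closed ball with center $x$ and radius $r$ is $\mathbb B[x,r]$. The value of a bilinear mapping $B$ is written $B(v)(w)$. We write $P\sim Q$ if $P/Q\to1$, and $P\asymp Q$ if $P/Q$ stays between two positive constants. The terms *null* and *almost every* refer to Lebesgue measure.

**Definition 2.1** (see [6]). A mapping $G:X\rightrightarrows Y$ between Banach spaces is *metrically regular* on $U\times V$ with constant $\kappa$ if
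$$\operatorname{dist}(x,G^{-1}(v))\le\kappa\operatorname{dist}(v,G(x))\quad\text{for each }(x,v)\in U\times V.$$

We use three standard facts of semialgebraic geometry [1]. A semialgebraic mapping is $C^2$ on an open dense semialgebraic set. Each accumulation point of a semialgebraic set is the limit of a semialgebraic curve in that set. A semialgebraic function of one variable has a convergent Puiseux expansion to the right of $0$.

We also use that the zero set of an analytic function on a connected open set is null unless the function vanishes identically.

**Definition 2.2.** A function $\phi:\mathbb R^2\to\mathbb R$ is *of Fischer–Burmeister type* if it is concave and positively homogeneous, vanishes exactly on the boundary of $\mathbb R^2_+$, and is analytic with $\phi''(z)\ne0$ at each $z\ne0$.

Examples are the functions $a+b-\sqrt{(a-b)^2+\tau ab}$, $0<\tau<4$, of Kanzow and Kleinmichel [12]. The choice $\tau=2$ gives the Fischer–Burmeister function. We denote the partial derivatives of $\phi$ by $\phi_1,\phi_2$.

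**Lemma 2.1.** *Let $\phi$ be of Fischer–Burmeister type. Away from the origin the following hold.*

(i) *We have $\phi'(z)z=\phi(z)$ and*
$$\phi''(z)(v)(w)=-m(z)\det(z,v)\det(z,w),$$
*where $m$ is positive, analytic and positively homogeneous of degree $-3$.*

(ii) *The function $\phi$ is positive in the interior of $\mathbb R^2_+$ and negative outside $\mathbb R^2_+$.*

(iii) *The derivative $\phi_2$ is positive except on the ray $\{(0,b):b>0\}$, and $\phi_2(a,1)\sim\frac12m(0,1)a^2$ as $a\to0$. The symmetric statement holds for $\phi_1$.*

**Proof.** Homogeneity gives $\phi'(z)z=\phi(z)$ and $\phi''(z)(z)=0$. Since the Hessian is nonzero and negative semidefinite, (i) follows.

The function $\phi$ is superadditive. Hence it is nonnegative, and therefore positive, in the open quadrant. Also $\phi(-1,-1)\le-\phi(1,1)<0$. The complement of $\mathbb R^2_+$ is connected, which proves (ii).

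By (i), $\phi_{22}=-ma^2$ and $\phi_{12}=mab$. For $a\ne0$, the function $b\mapsto\phi_2(a,b)$ thus decreases strictly to $\phi_2(0,1)=0$. Moreover, $\phi_2(0,-1)=-\phi(0,-1)>0$ and $\phi_2(a,1)=\int_0^a m(s,1)s\,ds$. ∎

## 3 Local convergence with bounded second-order terms

Let $\bar x$ solve (2). For each $x$ near $\bar x$, let $\mathcal J(x)$ be a nonempty set of pairs $(A,B)$, with $A$ bounded linear and $B$ bounded bilinear. We consider (3) with $(A_k,B_k)\in\mathcal J(x_k)$. The next statement isolates what the argument of [18, Theorem 3.1] needs.

**Theorem 3.1.** *Let $X,Y$ be Banach spaces, let $f:X\to Y$, and let $F:X\rightrightarrows Y$ have a closed graph. Suppose that there are $a,\kappa,\ell>0$ and $p\in(0,1]$ such that, for each $x=\bar x+e\in\mathbb B[\bar x,a]$ and each $(A,B)\in\mathcal J(x)$,*

(i) *$G_A:=f(\bar x)+A(\cdot-\bar x)+F$ is metrically regular on $\mathbb B[\bar x,a]\times\mathbb B[0,a]$ with constant $\kappa$;*

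(ii) *$\|B\|\le\ell$;*

(iii) *$R:=f(x)-f(\bar x)-Ae+\frac12B(e)(e)$ satisfies $\|R\|\le\ell\|e\|^{2+p}$.*

*Then there are $\gamma,L>0$ such that, for each $x_0\in\mathbb B[\bar x,\gamma]$, the scheme (3) admits a sequence converging to $\bar x$ with*
$$\|x_{k+1}-\bar x\|\le L\|x_k-\bar x\|^{2+p}\quad\text{for each }k\in\mathbb N_0.\tag{6}$$

**Proof.** Let $E:X\to Y$ be linear with $\kappa\|E\|\le\frac14$, and let $\max\{2,4\kappa\}\|v\|\le a$. We claim that there is $w$ with
$$0\in v+Ew+G_A(\bar x+w)\quad\text{and}\quad\|w\|\le4\kappa\|v\|.$$
We use the Lyusternik–Graves iteration [6]. Starting from $w_0=0$, condition (i) gives points with $-v-Ew_j\in G_A(\bar x+w_{j+1})$ and $\|w_{j+1}-w_j\|\le2^{1-j}\kappa\|v\|$. The bound on $v$ keeps all points in the balls of (i). Since the graph is closed, the limit is the required $w$.

Now let $x=\bar x+e$ be close to $\bar x$. The claim with $E=0$ and $v=R-\frac12B(e)(e)$ gives a predictor $u$ with $\|u-\bar x\|=O(\|e\|^2)$. The claim with
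$$E=\tfrac12B(u-x),\qquad v=R-\tfrac12B(u-\bar x)(e)$$
gives a corrector within $L\|e\|^{2+p}$ of $\bar x$, where $L$ does not depend on $x,A,B$. Take $\gamma$ small with $L\gamma^{1+p}<1$ and use induction. ∎

For semialgebraic mappings, condition (iii) follows from boundedness. The proof is a second-order version of the curve selection argument of Bolte, Daniilidis and Lewis [2].

**Proposition 3.1.** *Let $f:\mathbb R^n\to\mathbb R^{n'}$ be semialgebraic and Lipschitz continuous near $\bar x$. Suppose that $f''$ is bounded near $\bar x$ on an open dense semialgebraic set $\Omega$ on which $f$ is $C^2$. Let $\mathcal J(x)$ consist of all limits of $(f'(x'),f''(x'))$ as $x'\to x$ in $\Omega$. Then conditions (ii) and (iii) of Theorem 3.1 hold for some $a,\ell>0$ and $p\in(0,1]$.*

**Proof.** Only (iii) needs proof, and by passing to limits it suffices to consider $x\in\Omega$. Assume that $\bar x=0$ and $f(0)=0$, and put
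$$R(x):=f(x)-f'(x)x+\tfrac12f''(x)(x)(x).$$
Suppose that $R(x)$ is not $o(\|x\|^2)$. Then there are $\varepsilon>0$ and a semialgebraic curve $c$ in $\Omega$ with $\|c(r)\|=r$ and $\|R(c(r))\|\ge\varepsilon r^2$ for small $r>0$.

By their Puiseux expansions, $c(r)/r$ and $c'(r)$ have a common limit $v$, and $f''(c(r))$ has a limit $B$. The function $N(r):=f(c(r))-f'(c(r))c(r)$ tends to zero, and
$$N'(r)=-f''(c(r))(c'(r))(c(r))=-rB(v)(v)+o(r).$$
Integration gives $R(c(r))=o(r^2)$, a contradiction.

Thus the semialgebraic function $r\mapsto\sup\{\|R(x)\|/\|x\|^2:x\in\Omega,\ 0<\|x\|\le r\}$ tends to zero. It is therefore $O(r^p)$ for some $p\in(0,1]$. ∎

Next consider a mixed complementarity problem in $\mathbb R^n$ with solution $\bar x$. Put $f_i:=g_i$ for the free indices. For the remaining indices put $f_i:=\phi\circ z_i$, where $z_i(x):=(x_i,g_i(x))$.

For a free index, let the $i$-th components of $A$ and $B$ be $g_i'(x)$ and $g_i''(x)$. For the remaining indices, let them be
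$$\zeta_i z_i'(x)\qquad\text{and}\qquad \zeta_i z_i''(x)+\phi''(z_i(x))(z_i'(x)\,\cdot)(z_i'(x)\,\cdot),\tag{7}$$
where $\zeta_i:=\phi'(z_i(x))$ if $z_i(x)\ne0$, and $\zeta_i:=\phi'(1,1)$ otherwise. We *omit the last term of (7) whenever* $\|z_i(x)\|\le\|f(x)\|^{1/2}$. This test follows the identification technique of Facchinei, Fischer and Kanzow [8].

**Proposition 3.2.** *Let $\phi$ be of Fischer–Burmeister type, let $g''$ be Hölder continuous of order $p\in(0,1]$ near $\bar x$, and let $g'(\bar x)$ be positive definite. Then (3), with $F=\{0\}$ and the pairs just defined, converges locally and satisfies (6). Strict complementarity is not required.*

**Proof.** We have $A=D_1+D_2g'(x)$. Here $D_1,D_2$ are bounded nonnegative diagonal matrices, and the diagonal of $D_1+D_2$ is bounded away from zero. If $(D_1+D_2g'(\bar x))v=0$, then $v_i(g'(\bar x)v)_i\le0$ for each $i$, so $v=0$. By compactness, $A^{-1}$ is uniformly bounded near $\bar x$. This gives (i).

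Call $i$ *degenerate* if $z_i(\bar x)=0$. All other components $f_i$ have Hölder continuous second derivatives near $\bar x$. For a degenerate index, homogeneity gives
$$f_i(x)-f_i(\bar x)=\zeta_i\bigl(z_i(x)-z_i(\bar x)\bigr).\tag{8}$$
Hence $f(x)=Ae+O(\|e\|^2)$ and $\|f(x)\|\asymp\|e\|$. Near $\bar x$, the last term of (7) is therefore omitted exactly for the degenerate indices. This proves (ii). Condition (iii) follows from Taylor's formula, applied to $z_i$ in (8) and to $f_i$ for the other indices. Both linear systems are nonsingular near $\bar x$, so the sequence given by Theorem 3.1 is the only one. ∎

## 4 Nonconvergence for Fischer–Burmeister equations

We now keep the true second derivative. Fix $\phi$ of Fischer–Burmeister type and write $x=(t,y)$. We study (1) for the mapping (5) with
$$g(x):=\bigl(t-y^3,\ \alpha y+h(x)\bigr),\qquad h(x):=t(t-y^3)+q_1y^6+q_2y^{11}+q_3ty^8,\tag{9}$$
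where
$$\alpha>0\quad\text{and}\quad\Lambda:=\tfrac92-10q_1>0.$$
Unless stated otherwise, asymptotic symbols refer to $x\to0$ with the coefficients fixed. The iterates following $x$ are $x^+=(t^+,y^+)$ and $x^{++}$. The same superscripts mark quantities evaluated at these points.

Put $\Psi(y,v):=\phi(y,\alpha y+v)$, so that $f_2(x)=\Psi(z)$ with $z:=(y,h(x))$. The change of variables has determinant one. Hence Lemma 2.1(i) holds for $\Psi$, with a factor that we again call $m$. The derivative $\Psi_1=\phi_1+\alpha\phi_2$ is bounded and bounded away from zero. Define
$$\Delta(y,v):=\Psi_1-\frac{m\Psi v^2}{2\Psi_1},\qquad \Theta(y,v):=\frac{m\,y\,\Psi}{2\Psi_1\Psi_2}.$$
These functions are positively homogeneous of degrees $0$ and $-1$. By Lemma 2.1, $\Theta$ extends to a positive continuous function on $\{v\ge-\alpha|y|/2\}\setminus\{0\}$.

Set $\rho:=|y|+t^2$ and $\sigma:=|t|+|y|^3$. Since $h=t^2+O(\sigma|y|^3)$, the point $z$ lies in this cone for small $x\neq0$, and
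$$\sigma^2=O(\rho),\qquad\|z\|\asymp\rho,\qquad\Theta(z)\asymp\rho^{-1},\qquad\Psi_2(z)\asymp y^2\rho^{-2}.\tag{10}$$

Finally, put $\bar d:=(-2y^3-t,-y)$ and $\bar s:=(y^3-t,-y)$. Direct calculation gives
$$h+h'\bar s+\tfrac12h''(\bar d)(\bar s)=-\Lambda y^6+45q_2y^{11}+q_3(28ty^8+5y^{11}).\tag{11}$$

**Lemma 4.1.** *For small $x\ne0$, the predictor $u$ exists, is unique, and satisfies $\|u\|=O(\|x\|^2)$. Its second coordinate is*
$$\eta=\frac{\Psi_2(z)}{\Psi_1(z)}\bigl(t^2+O(\sigma|y|^3)\bigr)=O(\min\{|y|,\sigma^2\}).\tag{12}$$
*The corrector equation is equivalent to*
$$t^+=y^3+3y\eta(y^+-y),\tag{13}$$
$$D\,y^+=\Psi_2(z)\bigl(\Theta(z)t^4+\Lambda y^6\bigr)(1+o(1)),\tag{14}$$
*where $D=D(x)=\Delta(z)+O(\sigma y^2)$.*

**Proof.** The derivatives of $h$ satisfy
$$h_t=O(\sigma),\quad h_y=O(\sigma y^2),\quad h_{tt}=2,\quad h_{ty}=O(y^2),\quad h_{yy}=O(\sigma|y|).$$
Let $d:=u-x$. The first row of the predictor equation says that $d=\bar d+\eta(3y^2,1)$. Since $\Psi'(z)z=\Psi(z)$, the second row reads
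$$\Psi_1\eta+\Psi_2H=0,\qquad H:=h+h'd=-t^2+O(\sigma|y|^3)+O(\sigma y^2)\eta.$$
This determines $\eta$ uniquely, and (10) gives $\eta=O(y^2\rho^{-2}\sigma^2)=O(\min\{|y|,\sigma^2\})$. Consequently $H=-t^2+O(\sigma|y|^3)$. We obtain (12) and the bound on $u=(3y^2\eta-2y^3,\eta)$.

Let $s:=x^+-x$. The first row of the corrector equation is (13), that is,
$$s=\bar s+\eta(-3y^2,0)+y^+(3y\eta,1).$$
Accordingly, write
$$h+h's=H_0+H_1y^+,\qquad h+h's+\tfrac12h''(d)(s)=M_0+M_1y^+.$$
Each of the row vectors $h'$, $h''(d)$ and $h''(\bar s)$ has the form $(O(\sigma),O(\sigma y^2))$. Together with (11) and (12), this yields
$$H_0=-t^2+O(\sigma|y|^3),\qquad M_0=-\Lambda y^6+O(\sigma^3y^2),\qquad H_1,M_1=O(\sigma y^2).$$

By Lemma 2.1(i), the second row of the corrector equation is
$$\Psi_1y^++\Psi_2(M_0+M_1y^+)-\tfrac m2\,(yH-h\eta)\bigl(y(H_0+H_1y^+)-hy^+\bigr)=0.$$
The predictor equation gives $yH-h\eta=H\Psi/\Psi_1$. Thus the row becomes
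$$Dy^+=\Psi_2(\Theta HH_0-M_0),\qquad D:=\Psi_1+\frac{m\Psi}{2\Psi_1}H(h-yH_1)+\Psi_2M_1.$$
Here $m\Psi=O(\rho^{-2})$ and $H(h-yH_1)=-h^2+O(\sigma^3|y|^3)$. By (10), $D=\Delta(z)+O(\sigma y^2)$. Similarly,
$$\Theta HH_0-M_0=\Theta t^4+\Lambda y^6+O(\sigma^3y^2).$$
The remainder is $o(t^4/\rho+y^6)$, because $\sigma^3y^2\le4|t|^3y^2+4|y|^{11}$ and
$$|t|^3y^2=(t^4/\rho)^{3/4}(y^6)^{1/4}\rho^{3/4}|y|^{1/2}.$$
This proves (14). ∎

We describe the position of an iterate by the ratios
$$w:=y/t^2\qquad\text{and}\qquad\xi:=t/y^3.$$
Introduce the positive constants
$$\omega_\pm:=\frac{\Psi_2(\pm1,0)}{\Psi_1(\pm1,0)},\qquad\lambda_\pm:=\Lambda\omega_\pm,\qquad\beta_\pm:=\omega_\pm\Theta(\pm1,0),$$
and the functions $\delta(w):=\Delta(w,1)$ and $n(w):=\Psi_2(w,1)\Theta(w,1)$. We have $n(w)>0$ for $w\ne0$. None of these objects depends on $q_2$ or $q_3$. Below, the subscript $\pm$ is the sign of $y$.

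**Lemma 4.2.** *Let $x\to0$ with $y\ne0$. The corrector exists precisely when $D\ne0$, and it has the following properties.*

(i) *If $t^2/y\to0$, then $D\ne0$ and*
$$t^+\sim y^3,\qquad y^+\sim\beta_\pm t^4/|y|+\lambda_\pm y^6.$$
*In particular, $w^+=\lambda_\pm+o(1)$ if $\xi$ is bounded.*

(ii) *If $|y^+|\le1$, then $(t^+)^2=O(|y^+|)$.*

(iii) *If $|w|\asymp1$, then*
$$D=\delta(w)+O(|t|^5),\qquad Dy^+\sim n(w)t^2,\qquad\xi^+=O(D^2).$$
*If $w\to\lambda_-$ and $\delta(\lambda_-)\ne0$, then $\xi^+$ tends to a number $\xi_*$ independent of $q_2,q_3$.*

(iv) *If $y>0$ and $\xi$ is bounded, then $w^+=\lambda_++\nu(\xi)y^5+O(y^{10})$, where*
$$\nu(\xi)=\nu_0(\xi)-\omega_+\bigl(45q_2+(28\xi+5)q_3\bigr)\tag{15}$$
*and $\nu_0$ is a continuous function independent of $q_2,q_3$.*

**Proof.** The right-hand side of (14) is positive, which gives the first assertion.

(i) Here $z/|y|=(\pm1,0)+o(1)$ and $\Delta(\pm1,0)=\Psi_1(\pm1,0)$. Thus (14) gives the formula for $y^+$. Both $\eta$ and $y^+$ are $o(|y|)$, so (13) gives $t^+\sim y^3$.

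(ii) Since $D$ is bounded, (10) and (14) give $|y^+|\ge c\,y^2\rho^{-2}(t^4/\rho+y^6)$ for some $c>0$. Use the second summand when $|y|\ge t^2$ and the first otherwise. In both cases $y^6=O(|y^+|)$. By (12) and (13),
$$t^+=O(|y|^3+y^2|y^+|),\tag{16}$$
and (ii) follows.

(iii) Now $z=t^2(w,1+O(|t|^5))$, so Lemma 4.1 gives the first two formulas. They imply $y=O(|y^+|)$. Hence (16) yields $t^+=O(t^4|y^+|)$, and $\xi^+=O(t^4/(y^+)^2)=O(D^2)$.

If $w\to\lambda_-$, then $\eta/t^2\to(\Psi_2/\Psi_1)(\lambda_-,1)$ and $y^+/t^2\to n(\lambda_-)/\delta(\lambda_-)\ne0$. Substitution in (13) proves the last claim.

(iv) The scheme (1) is invariant under invertible linear changes of the unknowns and of the equations. Fix $x=(\xi y^3,y)$, write the unknowns as $(y^3T,yY)$, and divide the two equations by $y^3$ and $y$. The mapping becomes
$$\bigl(T-Y^3,\ \Psi(Y,\varepsilon\hat h)\bigr),\qquad\hat h:=T(T-Y^3)+q_1Y^6+\hat q_2Y^{11}+\hat q_3TY^8,$$
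where $\varepsilon=y^5$ and $\hat q_i=\varepsilon q_i$. The current point is $(\xi,1)$.

Regard $\xi,\varepsilon,\hat q_2,\hat q_3$ as independent parameters. At $\varepsilon=0$ both linear systems are nonsingular, the two displacements are $\bar d$ and $\bar s$ evaluated at $(\xi,1)$, and $(T^+,Y^+)=(1,0)$. Therefore
$$W(\xi,\varepsilon,\hat q_2,\hat q_3):=\frac{Y^+}{\varepsilon\,(T^+)^2}$$
extends analytically across $\varepsilon=0$.

Near $(\xi,1)$ we have $\Psi(Y,\varepsilon\hat h)=\Psi_1(1,0)(Y+\varepsilon\omega_+\hat h)+O(\varepsilon^2)$, together with the derivatives in $(T,Y)$. The second row of the corrector and (11) thus give
$$W(\xi,0,\hat q_2,\hat q_3)=\omega_+\bigl(\Lambda-45\hat q_2-(28\xi+5)\hat q_3\bigr).$$
Since $w^+=W(\xi,\varepsilon,\varepsilon q_2,\varepsilon q_3)$, Taylor's formula proves (iv) with $\nu_0(\xi):=\partial_\varepsilon W(\xi,0,0,0)$. ∎

By (i) and (iii), the iteration can alternate between the regions $t=O(|y|^3)$ and $|y|\asymp t^2$. We next show that, apart from a null set, this is the only way to remain near the solution. As in [14], we show that the stable set of a saddle is null, and then take its preimages.

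**Lemma 4.3.** *There are $\gamma_0,C_1>0$ and a null set $S$, containing both axes, with the following property. If a sequence generated by (1) stays in $\mathbb B[0,\gamma_0]\setminus S$, then $|\xi_k|\le C_1$ for all sufficiently large $k$ of one parity.*

**Proof.** *Step 1: the exceptional set.* Use the coordinates $(y,r)$ with $y>0$ and $t=ry$, and put $r_*:=\beta_+^{-1/5}$. Near $X=(r_*,1)$, the rescaled mapping $X\mapsto f(yX)/y$ extends analytically to $y=0$, where it is linear and invertible. Hence $t^+$ and $y^+$ extend to analytic functions of $(y,r)$ near $(0,r_*)$. By Lemma 4.2(i),
$$t^+=y^3(1+O(y)),\qquad y^+=y^3(\beta_+r^4+O(y)),\tag{17}$$
with analytic remainders. Thus $G(y,r):=(y^+,t^+/y^+)$ is analytic and fixes $(0,r_*)$. Its derivative there has eigenvalues $0$ and $-4$.

Choose affine coordinates in which this derivative is $\operatorname{diag}(0,-4)$. Take a compact neighborhood $U$ of the fixed point on which the nonlinear part of $G$ is $1$-Lipschitz in the maximum norm. If two points of $U$ differ by $(v_1,v_2)$ with $|v_1|\le|v_2|$, then their images differ by $(v_1',v_2')$ with $|v_1'|\le|v_2|$ and $|v_2'|\ge3|v_2|$.

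So each line parallel to the second axis contains at most one point whose whole orbit stays in $U$. The set of such points is closed, and it is null by Fubini's theorem. Let $S$ consist of the corresponding points $(ry,y)$ with $y>0$, together with both axes.

*Step 2: the sequence reaches the region $|y|\asymp t^2$.* Fix $\varepsilon\in(0,1)$ such that $U$ contains all $(y,r)$ with $0<y\le\varepsilon$ and $|\log(r/r_*)|\le\varepsilon$. Let $C_0$ be large and $\gamma_0\le\varepsilon$ small.

Suppose that $|w_k|>C_0$ for all $k\ge1$. In Lemma 4.2(i), the term $\lambda_\pm y_k^6$ is then at most $2\lambda_\pm|y_{k+1}|/C_0$. Hence $C_0$ and $\gamma_0$ can be chosen, independently of the sequence, so that
$$t_{k+1}=e^{\theta_k}y_k^3,\qquad y_{k+1}=e^{\theta_k'}\beta_\pm t_k^4/|y_k|,\qquad|\theta_k|,|\theta_k'|\le\varepsilon.$$
In particular, $t_k,y_k\in(0,1)$ for $k\ge3$. For these $k$, put
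$$L_k:=\log\frac{t_k}{r_*y_k},\qquad P_k:=-4\log t_k-3\log y_k.$$
Then
$$|L_{k+1}+4L_k|\le2\varepsilon,\qquad P_{k+1}=3P_k+O(1).$$
The second relation gives $|L_k|\le P_k+|\log r_*|=O(3^k)$. The first gives $|L_{k+1}|-\varepsilon\ge4(|L_k|-\varepsilon)$. These are compatible only if $|L_k|\le\varepsilon$ for all $k\ge3$. But then $x_3\in S$, which is excluded.

Thus $|w_j|\le C_0$ for some $j\ge1$. By Lemma 4.2(ii), also $|w_j|\ge1/C_0$, provided $C_0$ was taken large enough.

*Step 3: alternation.* We may also assume that $\lambda_\pm\in(1/C_0,C_0)$. By Lemma 4.2(iii), there is $C_1$ such that, for small $x$, the condition $1/C_0\le|w|\le C_0$ implies $|\xi^+|\le C_1$. By Lemma 4.2(i), for small $x$ the condition $|\xi|\le C_1$ implies $1/C_0\le w^+\le C_0$. Decrease $\gamma_0$ accordingly and use induction from $j$. ∎

The mapping (9) has $g'(0)=\operatorname{diag}(1,\alpha)$. To make it strongly monotone on the whole plane, we replace it by
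$$g(x)+\mu\,\vartheta(\|x\|^2)\,x,\qquad
\vartheta(s):=\begin{cases}s^5e^{-1/(s-r_0^2)},&s>r_0^2,\\0,&s\le r_0^2,\end{cases}\tag{18}$$
where $\mu\ge0$ and $r_0>0$. This changes nothing on $\mathbb B[0,r_0]$.

**Lemma 4.4.** *There are arbitrarily small $r_0>0$ such that the following holds for each $\mu\ge0$ and each null set $S$. For almost every $x_0\in\mathbb R^2$, the scheme (1) for (5), with $g$ replaced by (18), generates a unique infinite sequence, and this sequence avoids $S$.*

**Proof.** Call $x\ne0$ *regular* if both linear systems in (1) are nonsingular at $x$ and the Jacobian determinant of $x\mapsto x^+$ is nonzero there. The Jacobian determinant of (17) with respect to $(y,r)$ is $12\beta_+r^3y^5+O(y^6)$. Hence (9) has regular points arbitrarily close to the origin. Let $r_0$ be the norm of one of them.

The added term in (18) vanishes to infinite order at this point, so the point remains regular. Regularity is an open condition. Therefore both connected sets $\{0<\|x\|<r_0\}$ and $\{\|x\|>r_0\}$ contain regular points.

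Since $g_2(t,0)=t^2$, the mapping $f$ is analytic on each of these sets. By Cramer's rule, the three determinants defining regularity are quotients of analytic functions there, and none vanishes identically. Thus almost every point is regular.

The iteration map is consequently a local diffeomorphism on an open set of full measure, so preimages of null sets are null. It remains to discard $S$, the points that are not regular, and all their iterated preimages. ∎

We can now prove the main result.

**Theorem 4.1.** *Let $\phi$ be of Fischer–Burmeister type, and let $K>0$, $K\ne1$. There are $\gamma>0$ and a strongly monotone $C^\infty$ mapping $g:\mathbb R^2\to\mathbb R^2$, equal near the origin to a polynomial of degree at most $11$, such that the mapping (5) has the following properties.*

(i) *The origin is its only zero, and it is $C^\infty$ elsewhere. Newton's method converges to the origin at least quadratically from each point of $\mathbb B[0,\gamma]$.*

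(ii) *For almost every $x_0\in\mathbb R^2$, Halley's method (1) generates a unique infinite sequence $(x_k)$.*

(iii) *If $K>1$, then*
$$\limsup_{k\to\infty}\|x_k\|\ge\gamma\quad\text{for almost every }x_0\in\mathbb R^2.$$

(iv) *If $K<1$, then for almost every $x_0$ either $\limsup_k\|x_k\|\ge\gamma$ or*
$$\limsup_{k\to\infty}\|x_k\|^{1/k}=\sqrt K.$$
*The second alternative holds on an open set whose closure contains the origin.*

**Proof.** *Step 1: choice of $\alpha$ and $q_1$.* We arrange that
$$\delta(\lambda_+)=0,\qquad\delta'(\lambda_+)\ne0,\qquad\delta(\lambda_-)>0.\tag{19}$$
For $w>0$ put $a:=w/(1+\alpha w)$. Evaluate $\phi$, its derivatives and the factor $m$ of Lemma 2.1 at $(a,1)$, and let $Q:=\sqrt{m\phi/2}$. By homogeneity,
$$\delta(w)=\frac{(\phi_1+\alpha\phi_2)^2-Q^2(1-\alpha a)^2}{\phi_1+\alpha\phi_2}.$$
Since $1-\alpha a>0$, this is a positive analytic multiple of $\alpha-\mathcal A(a)$, where
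$$\mathcal A(a):=\frac{Q-\phi_1}{aQ+\phi_2}.$$

The function $\mathcal A$ is defined for all $a>0$ and does not depend on $\alpha$. As $a\to\infty$, Lemma 2.1 gives $m\asymp a^{-3}$ and $\phi_1=O(a^{-2})$, while $\phi$ and $\phi_2$ both tend to $\phi_2(1,0)>0$. Hence $\mathcal A(a)\asymp a^{-3/2}$. In particular, there are arbitrarily large $a$ with $\mathcal A'(a)\ne0$.

For such an $a$, put $\alpha:=\mathcal A(a)$ and choose $q_1$ so that $\lambda_+=a/(1-\alpha a)$. Then $\Lambda>0$ and the first two conditions in (19) hold.

As $a\to\infty$, we have $\lambda_+\sim a$ and $1/\omega_+=\phi(1,\alpha)/\phi_2(1,\alpha)\sim\alpha$, while $\omega_-$ stays bounded. Therefore
$$\lambda_-=\lambda_+\omega_-/\omega_+=O(a^{-1/2}),\qquad\delta(\lambda_-)\to\phi_1(0,1)>0.$$
Fix $a$ so large that the third condition holds as well.

*Step 2: choice of the remaining parameters.* The number $\xi_*$ of Lemma 4.2(iii) is now fixed. By (15), we can choose $q_2,q_3$ such that
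$$\nu(0)=\nu(\xi_*)=\frac{n(\lambda_+)}{K\,\delta'(\lambda_+)}.\tag{20}$$
Take $r_0$ from Lemma 4.4 so small that the Jacobian of (9) is positive definite on $\mathbb B[0,2r_0]$. Outside this ball, its norm is $O(\|x\|^{10})$ and $\vartheta(\|x\|^2)\asymp\|x\|^{10}$. The derivative of $\vartheta(\|x\|^2)x$ is symmetric and at least $\vartheta(\|x\|^2)I$. So (18) is strongly monotone for large $\mu$. We take this mapping as $g$.

The zeros of $f$ are the solutions of (4), which is the variational inequality for $g$ over $\mathbb R\times\mathbb R_+$. By strong monotonicity, the origin is the only one. Lemma 4.1 now gives (i), and Lemma 4.4 gives (ii).

*Step 3: two consecutive steps.* Let $x\to0$ with $\xi$ bounded. If $y<0$, then $w^+\to\lambda_-$. Lemma 4.2(iii) and (19) give
$$y^{++}>0,\qquad\xi^{++}\to\xi_*.\tag{21}$$
If $y>0$, then $t^+\sim y^3$, and Lemma 4.2(iii), (iv) give
$$D(x^+)=\delta'(\lambda_+)\nu(\xi)y^5+O(y^{10}).$$
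Whenever this number is nonzero, we have
$$D(x^+)\,y^{++}\sim n(\lambda_+)y^6,\qquad\xi^{++}=O(y^{10}).\tag{22}$$
If also $\operatorname{dist}(\xi,\{0,\xi_*\})\to0$, then (20) shows that $D(x^+)\ne0$ and
$$y^{++}\sim Ky.\tag{23}$$

For small $\varepsilon>0$, consider the open set
$$V:=\{x:0<y<\varepsilon,\ \operatorname{dist}(\xi,\{0,\xi_*\})<\varepsilon\}.$$
By (22) and (23), two steps from any $x\in V$ are well defined and satisfy
$$|y^{++}/y-K|<\tfrac12\min\{K,|K-1|\},\qquad|\xi^{++}|<\varepsilon.\tag{24}$$

*Step 4: the sequences that remain near the origin.* Take $\gamma<\min\{\varepsilon,\gamma_0,r_0\}$ sufficiently small. By Lemma 4.4, it suffices to consider sequences avoiding the set $S$ of Lemma 4.3.

Suppose that such a sequence has $\limsup_k\|x_k\|<\gamma$. Lemma 4.3, applied to a tail, gives $|\xi_k|\le C_1$ for all large $k$ of one parity. Fix such a $k$.

If $y_k<0$, then $x_{k+2}\in V$ by (21). If $y_k>0$, then $|\xi_{k+2}|<\varepsilon$ by (22). In that case either $x_{k+2}\in V$, or $y_{k+2}<0$ and $x_{k+4}\in V$. So the sequence enters $V$. By (24), every second iterate from then on belongs to $V$.

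If $K>1$, then (24) makes the second coordinates of these iterates grow geometrically. This contradicts $\limsup_k\|x_k\|<\gamma$ and proves (iii).

If $K<1$, then two steps map $V$ into itself, and the second coordinates tend to zero. Along the iterates in $V$, (22) and (23) give $y_{k+2}/y_k\to K$. Moreover, $\|x_k\|\sim y_k$ and $\|x_{k+1}\|\sim y_k^3$. Hence $\limsup_k\|x_k\|^{1/k}=\sqrt K$. This applies in particular to every $x_0\in V$, which proves (iv). ∎

**Remark 4.1.** For the Fischer–Burmeister function, the mapping $f$ of Theorem 4.1 is Lipschitz continuous, strongly semismooth and semialgebraic near the origin. The inverses $f'(x)^{-1}$ are uniformly bounded there, by the proof of Proposition 3.2. Thus boundedness of $f''$ cannot be dropped from the convergence result given by Theorem 3.1 and Proposition 3.1.

The same problem is solved with local order three by the modified scheme of Proposition 3.2. By [18, Theorem 3.1], this is also true of (3) applied to $0\in g(x)+N_{\mathbb R\times\mathbb R_+}(x)$, where $N$ denotes the normal cone.

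## 5 An example with integer coefficients

Theorem 4.1 relies on the equality $\delta(\lambda_+)=0$. Cubic convergence is lost without this tuning as well.

**Example 5.1** (two variables). Let $\phi$ be the Fischer–Burmeister function and
$$g(t,y):=(t-y^3,\ y+t^2-ty^3).$$
This is (9) with $\alpha=1$ and $q_1=q_2=q_3=0$. The origin is the only solution of (4), and $g'(0)$ is the identity.

We first check that $\Delta>0$. Let the argument $(a,b)$ of $\phi$ lie on the unit circle, and put $s:=a+b$. Then $m=1$, $\Psi=s-1$, $\Psi_1=2-s$ and $v^2=2-s^2$. Positivity follows from
$$2(2-s)^2\ge2(2-\sqrt2)^2>\sqrt2-1\ge(s-1)(2-s^2).$$
Thus $D$ is bounded away from zero near the origin, and Lemma 4.1 gives $\|x^+\|=O(\|x\|^2)$. Halley's method is locally convergent.

Apply Lemmas 4.3 and 4.4 with $\mu=0$. For almost every starting point from which the method converges to the origin, $\xi_k$ is bounded along one parity. For these $k$, Lemma 4.2(i), (iii) give
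$$\|x_{k+1}\|\asymp\|x_k\|^3,\qquad\|x_{k+2}\|\asymp\|x_{k+1}\|^2.$$
So (6) fails for every $p>0$, and the R-order is exactly $\sqrt6$:
$$\lim_{k\to\infty}\bigl(-\log\|x_k\|\bigr)^{1/k}=\sqrt6.$$

## 6 Conclusion

Under uniform metric regularity, the local theorem for the Josephy–Halley method extends, with some order above two, to semialgebraic Lipschitz mappings with bounded second derivative (Theorem 3.1 and Proposition 3.1). It does not extend to the strongly semismooth class on which Newton's method is quadratic. Even for the Fischer–Burmeister equation of a smooth strongly monotone problem in two variables, the undamped iteration can fail from almost every starting point (Theorem 4.1). For such problems the obstruction is the curvature term of the complementarity function at degenerate indices, and omitting it restores cubic convergence (Proposition 3.2). Variants with line searches or other safeguards are not covered by the counterexample.
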